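\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{indentfirst}
\def\Om{\Omega}
\def\ve{\varepsilon}
\def\re{\mathbb{R}}
\def\OO{\mathcal{O}}
\def\GG{\mathcal{G}}
\def\JJ{\mathcal{J}}
\def\LL{\mathcal{L}}
\def\RR{\mathcal{R}}
\def\XX{\mathcal{X}}
\def\VV{\mathcal{V}}
\def\bw{\mathbf{w}}
\def\bh{\mathbf{h}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\sc On the Approximate Controllability of Semilinear Heat Equations in Arbitrary Domains when $F'(u)=O(\log^p|u|)$, $p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F\in C^1(\re)$ satisfy $F(0)=0$ and $|F'(u)|\le C\log^p(2+|u|)$ with $p<2$. We prove that $u_t-\Delta u+F(u)=f\chi_{\OO}$, with initial data in $L^2\cap L^\infty$, is approximately controllable in any time, from any nonempty open set $\OO$, in $\re^N$ or in any connected open subset of it. No sign, parity or slow variation is required of $F$. The statement is false for $p>2$. In bounded $C^2$ domains we deduce global null controllability in any time, in particular for $F(u)=\pm|u|\log^p(1+|u|)$, $3/2\le p<2$. We also treat a Stackelberg-Nash problem, for $N\le4$ and superlinear absorptions in this class with bounded $F''$. The leader can approach any target with a control for which the followers, acting on bounded sets, have exactly one Nash equilibrium, whatever the weights in their costs.
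\end{abstract}

\section{Introduction and main result}\label{sec1}

A diffusion process is often steered by several agents with different aims. In the hierarchic model of D\'iaz and Lions \cite{DL}, one of them, the leader, tries to bring the state near a target, and the others, the followers, answer with a Nash equilibrium. De Jesus and de Menezes \cite{JM} studied this model for linear heat equations in $\re^N$ with bounded control regions. Here we ask how strong a nonlinear reaction the leader can overcome.

The setting is the following. Let $\Om\subset\re^N$ be open and connected, possibly unbounded and with no regularity. Let $\OO,\OO_1,\dots,\OO_n$ be nonempty bounded open subsets of $\Om$, and let $T>0$. The state equation is
\begin{equation}\label{state}
\left|\begin{array}{l}
\displaystyle u_t-\Delta u+F(u)=f\chi_{\OO}+\sum_{i=1}^n w_i\chi_{\OO_i}\quad\mbox{in } Q=\Om\times(0,T),\\[3pt]
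u=0\quad\mbox{on }\partial\Om\times(0,T),\qquad u(0)=u_0\quad\mbox{in }\Om,
\end{array}\right.
\end{equation}
where $u_0\in L^2(\Om)\cap L^\infty(\Om)$ and
\begin{equation}\label{F}
F\in C^1(\re),\qquad F(0)=0,\qquad |F'(u)|\le C\log^p(2+|u|).
\end{equation}
For $p>1$, uncontrolled solutions may blow up. The leader chooses $f$. The $i$-th follower chooses $w_i\in L^2(\OO_i\times(0,T))$ and pays
\begin{equation}\label{cost}
J_i(f,\bw)=\frac12\int_0^T\!\!\int_{\OO_i}w_i^2\,dxdt+\frac{\alpha_i}{2}\int_\Om\rho_i^2\,|u(x,T)-u_i^T|^2dx,
\end{equation}
where $\bw=(w_1,\dots,w_n)$, $\alpha_i>0$, $\rho_i\in L^\infty(\Om)$ and $u_i^T\in L^2(\Om)$. We call $\bw$ a Nash equilibrium if each $w_i$ is a global minimizer of $J_i$ when the other controls are frozen. Given a target $u^T\in L^2(\Om)$, two problems arise.

\smallskip
\textbf{$\bullet$ Problem 1} With $\bw=0$, to find $f$ such that the solution exists up to time $T$ and $u(T)$ is as close to $u^T$ as desired.

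\textbf{$\bullet$ Problem 2} To find $f$ such that the followers have a unique Nash equilibrium and the corresponding $u(T)$ is as close to $u^T$ as desired.
\smallskip

For globally Lipschitz $F$, Problem 1 was solved by Fabre, Puel and Zuazua \cite{FPZ} in bounded domains, and by de Teresa \cite{T} and de Teresa and Zuazua \cite{TZ} in unbounded ones. We know of no result for superlinear $F$ when $\Om=\re^N$ and $\OO$ is bounded. The usual superlinear arguments start from null controllability, which fails there already for $F=0$ \cite{EV}.

In bounded domains, Fern\'andez-Cara and Zuazua \cite{FZ} proved null and approximate controllability for $F(u)=o(|u|\log^{3/2}|u|)$; see also Barbu \cite{B}. They gave counterexamples of growth $|u|\log^p|u|$ for every $p>2$, and left open the range $3/2\le p\le2$. For $p<2$, Le Balc'h \cite{LB1} obtained null controllability in large time for nonlinearities such as $\pm|u|\log^p(1+|u|)$. Recently \cite{LB2} he obtained it in small time for
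\begin{equation}\label{odd}
F(u)=u\,\Phi(\log(2+|u|))+F_0(u),\qquad|\Phi'(l)|\le C(1+l)^{p-1},
\end{equation}
where $|F_0(u)|\le C|u|\log^\gamma(2+|u|)$ with $\gamma<3/2$. The critical growth $p=2$ is treated in \cite{Crit}. In (\ref{odd}), the part of $F$ above the exponent $3/2$ is odd, and its quotient by $u$ varies slowly.

Our main result needs no such structure and no condition on the domain. By a \emph{bounded solution} we mean a mild solution in $C([0,T];L^2(\Om))\cap L^\infty(Q)$.

\begin{theorem}\label{mt}
Assume (\ref{F}) with $p<2$. For all $u_0\in L^2(\Om)\cap L^\infty(\Om)$, $u^T\in L^2(\Om)$ and $\ve>0$, there is $f\in L^\infty(Q)$, compactly supported in $\OO\times(0,T)$, such that (\ref{state}) with $\bw=0$ has a bounded solution and
$$|u(T)-u^T|_{L^2(\Om)}\le\ve .$$
If $u^T\in C_c^\infty(\Om)$, one can also require $|u(T)-u^T|_{L^\infty(\Om)}\le\ve$.
\end{theorem}

\begin{corollary}\label{null}
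Assume (\ref{F}) with $p<2$, and let $\Om$ be bounded and of class $C^2$. Let $u^*$ be a bounded solution on $[0,T]$ of the equation without controls, for instance $u^*=0$. For every $u_0\in L^\infty(\Om)$ there is $f\in L^\infty(Q)$ such that (\ref{state}) with $\bw=0$ has a bounded solution with $u(T)=u^*(T)$.
\end{corollary}

Both statements apply to $\pm|u|\log^p(1+|u|)$ and to $u\log^p(e+u^2)\sin\log(e+u^2)$ for $3/2<p<2$. These functions are not of the form (\ref{odd}).

In Problem 2, the Nash equilibrium of \cite{JM} is obtained under a smallness condition on the $\alpha_i$. A condition of the same kind is used for semilinear equations with distributed costs in \cite{AFS}. A superlinear absorption, such as $F(u)=u\log^p(e+u^2)$ with $0<p<2$, lets the leader do without it.

\begin{theorem}\label{nash}
Let $N\le4$. Assume (\ref{F}) with $p<2$, and also that $F\in C^2(\re)$, that $F''$ is bounded and that $F'(u)\to+\infty$ as $|u|\to\infty$. Let $n$, $\alpha_i$, $\rho_i$, $u_i^T$ be arbitrary. For all $u_0\in L^2(\Om)\cap L^\infty(\Om)$, $u^T\in L^2(\Om)$ and $\ve>0$, there is $f\in L^\infty(Q)$ for which the costs (\ref{cost}) have exactly one Nash equilibrium, and the corresponding state satisfies $|u(T)-u^T|_{L^2(\Om)}\le\ve$.
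\end{theorem}

\begin{remark}\rm
Theorem \ref{mt} is false for every $p>2$ (Remark \ref{sharp}). We do not treat $p=2$. Our growth condition is on $F'$, whereas in \cite{FZ}, and for the term $F_0$ in (\ref{odd}), it is on the function itself. The proof uses invariance under rotations, so it does not cover the potentials $a(x,t)$ and $b(x,t)$ of \cite{JM}.
\end{remark}

Let us describe the method, which involves no Carleman estimate. It suffices to show that a control acting in a ball can be imitated by one acting in a smaller concentric ball. From the small ball the leader sends out, and then withdraws, a radial oscillating solution $U$ of the nonlinear equation, with wave number $s$ and size $e^{O(s)}$. Much smaller perturbations of $U$ obey, up to a weakly small error, the linearized equation, whose potential $F'(U)=O(s^p)$ is radial. This equation splits into real scalar equations in one space variable. For those we can handle any potential of size $s^{2-\ve}$, while Carleman estimates stop at $s^{3/2}$.

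Several ideas come from elsewhere. Linearizing around a large auxiliary trajectory is Coron's return method \cite{C}. Smoothing a nonlinearity by a fast signal is known as dither \cite{ZS}. The separation of low and high modes is in the spirit of Lebeau and Robbiano \cite{LR}. Our one-dimensional result is a parabolic relative of the similarity principle for $\bar\partial$. Planar complex analysis of that kind was used for real elliptic equations in \cite{KSW}, and for an elliptic control problem with $p<2$ in \cite{ELB}.

Section \ref{sec2} contains the one-dimensional result. Theorem \ref{mt} and Corollary \ref{null} are proved in Section \ref{sec3}, and Theorem \ref{nash} in Section \ref{sec4}. Section \ref{sec5} collects elementary facts on the state equation.

\section{Oscillating solutions in one space variable}\label{sec2}

Put $\kappa=1+i$, so that $\kappa^2=2i$ and $\Re e^{\kappa\xi+\kappa^2\tau}$ solves $z_\tau=z_{\xi\xi}$. We show that this wave survives a small real perturbation of the equation on a very large square. The correction is made in the exponent, where it need not be small.

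\begin{proposition}\label{oned}
Let $\gamma>0$ and $0<\delta<1/4$. The following holds for $L\ge L_0(\gamma,\delta)$. Let $D=[0,L]^2$, and let $G:D\times\re^2\to\re$ be measurable in $(\xi,\tau)\in D$ and continuous in the last two variables, with
\begin{equation}\label{G}
|G(\xi,\tau,a,b)|\le L^{-\gamma}\big(|a|+|b|+e^{\xi/2}\big).
\end{equation}
Then there is $\theta\in W^{2,1}_q(D;\mathbb C)$, for some $q>3$, such that
$$z=\Re e^{\Theta},\qquad\Theta=\kappa\xi+\kappa^2\tau+\theta,$$
solves $z_\tau-z_{\xi\xi}=G(\xi,\tau,z,z_\xi)$ in $D$, and
\begin{equation}\label{theta}
|\theta_\xi|\le\delta,\qquad|\Re\theta(0,\tau)|\le\delta,\qquad|\theta(\xi,\tau)-\theta(\xi,\tau')|\le\delta(1+|\tau-\tau'|).
\end{equation}
In particular, $|\Re\Theta-\xi|\le\delta(1+\xi)$ and $|z|+|z_\xi|\le3|e^\Theta|$.
\end{proposition}

\begin{proof}
Fix $q>\max(3,5/\gamma)$. In this proof $C$ depends only on $q$. On the strip $\Sigma=[0,L]\times\re$ we use the seminorm
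$$[\theta]=|\theta_\tau|_{L^q(\Sigma)}+|\theta_\xi|_{L^q(\Sigma)}+|\theta_{\xi\xi}|_{L^q(\Sigma)}+\sup_\tau|\Re\theta(0,\tau)|.$$
The Sobolev embeddings on unit squares \cite{LSU} bound the local H\"older seminorms of $\theta$ and $\theta_\xi$ by $C[\theta]$, and give
\begin{equation}\label{emb}
|\theta_\xi|\le C[\theta],\qquad|\theta(\xi,\tau)-\theta(\xi,\tau')|\le C[\theta](1+|\tau-\tau'|).
\end{equation}
Only the three $L^q$ norms are needed for this. With $\LL=\partial_\tau-2\kappa\partial_\xi-\partial_\xi^2$, the equation for $z$ reads
\begin{equation}\label{ric}
\Re\big(e^\Theta(\LL\theta-\theta_\xi^2)\big)=G.
\end{equation}
On $e^{i(k\xi+\nu\tau)}$ the operator $\LL$ acts as multiplication by
$$m(k,\nu)=k^2+2k+i(\nu-2k),$$
which vanishes only at $(0,0)$ and $(-2,-4)$. The first zero is harmless, since we estimate only derivatives of $\theta$. We shall avoid the second by using that (\ref{ric}) is a single real equation for a complex unknown. Fix $\pi_0\in C_c^\infty(-5,-3)$ equal to $1$ near $-4$, and let $\Pi=\pi_0(D_\tau)$ be the corresponding Fourier multiplier in $\tau$.

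\smallskip
$\mathbf{Step\;1.}$ \emph{There is a real-linear operator $\mathcal S$ on $L^q(\Sigma)$ such that $\theta=\mathcal SZ$ satisfies}
\begin{equation}\label{S}
\LL\theta=(1-\Pi)Z,\qquad\theta(0,0)=0,\qquad[\theta]\le CL^{1/q}|Z|_{L^q}.
\end{equation}

Extend $Z$ by zero to $\re^2$. On the support of $1-\pi_0(\nu)$ we have $|m|\ge c(|k|+k^2+|\nu|)$. By the Marcinkiewicz theorem, the products of $(1-\pi_0)/m$ with $\nu$, $k$ and $k^2$ are $L^q$ multipliers. They define the derivatives of a function $\theta^0$ on $\re^2$ such that $\LL\theta^0=(1-\Pi)Z$, and $\theta^0_\tau$, $\theta^0_\xi$, $\theta^0_{\xi\xi}$ are bounded in $L^q$ by $C|Z|_{L^q}$.

We now correct the boundary values $b=\Re\theta^0(0,\cdot)$. Let $\pi_1\in C_c^\infty(-1,1)$ be real and even, with $\pi_1(0)=1$. By (\ref{emb}),
\begin{equation}\label{high}
|b-\pi_1(D_\tau)b|_{L^\infty}\le C|Z|_{L^q}.
\end{equation}
The function $\partial_\tau\pi_1(D_\tau)\Re\theta^0$ and its $\xi$-derivative are bounded in $L^q(\re^2)$ by $C|Z|_{L^q}$. Hence its trace $b_1=(\pi_1(D_\tau)b)'$ satisfies $|b_1|_{L^q(\re)}\le C|Z|_{L^q}$. Put
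$$\lambda(\nu)=\kappa\big(\sqrt{1+\nu/2}-1\big),\qquad e_\xi(\nu)=\mathbf 1_{(-1,0)}(\nu)\,e^{\xi\lambda(\nu)},$$
and define $\theta^1$ on $\Sigma$, up to a constant, by the compatible relations
$$\theta^1_\tau=-2e_\xi(D_\tau)b_1,\qquad\theta^1_\xi=-2\Big(\frac{\lambda e_\xi}{i\nu}\Big)(D_\tau)b_1 .$$
Since $\lambda^2+2\kappa\lambda=i\nu$, we have $\LL\theta^1=0$. On $(-1,0)$ the function $\lambda/\kappa$ is negative and monotone, so the $e_\xi$ have bounded variation, uniformly in $\xi\ge0$. Also $\lambda/\nu$ is smooth on $[-1,0]$. Therefore $\theta^1_\tau$, $\theta^1_\xi$, $\theta^1_{\xi\xi}$ are bounded in $L^q(\re)$ by $C|Z|_{L^q}$ for each $\xi$. As $b_1$ is real, $\Re\theta^1_\tau(0,\cdot)=-b_1$. Thus $\Re(\theta^0+\theta^1)(0,\cdot)$ differs from $b-\pi_1(D_\tau)b$ by a constant. By (\ref{high}), the function $\theta^0+\theta^1$ minus its value at $(0,0)$ satisfies (\ref{S}).

\smallskip
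$\mathbf{Step\;2.}$ \emph{Removal of the second zero.} Given $\theta$, let $\RR Z=e^{-2i\Im\Theta}\,\overline Z$. This is a real-linear isometry of $L^q(\Sigma)$, and
\begin{equation}\label{gauge}
\Re(e^\Theta\RR Z)=\Re(e^\Theta Z).
\end{equation}
Write $\RR\Pi Z=e^{-2i\Im\theta}Z_1$, with $Z_1=e^{-2i\xi-4i\tau}\,\overline{\Pi Z}$. The $\tau$-spectrum of $Z_1$ lies in $[-1,1]$, so $\Pi Z_1=0$. If $\check\pi_0$ is the kernel of $\Pi$, then at each fixed $\xi$
$$\Pi\RR\Pi Z(\tau)=\int\check\pi_0(\tau-\tau')\big(e^{-2i\Im\theta(\tau')}-e^{-2i\Im\theta(\tau)}\big)Z_1(\tau')\,d\tau'.$$
By (\ref{emb}) and Young's inequality, $(\RR\Pi)^2$ has norm at most $C[\theta]$. For small $[\theta]$, the operator $1-\RR\Pi$ is therefore inverted by its Neumann series, and the inverse has norm at most $C$. By (\ref{gauge}),
\begin{equation}\label{gauge2}
Z=(1-\RR\Pi)^{-1}W\quad\Longrightarrow\quad\Re\big(e^\Theta(1-\Pi)Z\big)=\Re(e^\Theta W).
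\end{equation}

$\mathbf{Step\;3.}$ \emph{Fixed point.} The set of all $\theta$ with $\theta(0,0)=0$ and $[\theta]\le L^{-2/q}$ is convex. It is compact for locally uniform convergence of $\theta$ and $\theta_\xi$. For large $L$ its elements satisfy (\ref{theta}). For such $\theta$ put
$$W=\mathbf 1_D\big(e^{-\Theta}G(\xi,\tau,z,z_\xi)+\theta_\xi^2\big),\qquad\theta^\sharp=\mathcal S(1-\RR\Pi)^{-1}W .$$
By (\ref{G}) and (\ref{theta}), $|e^{-\Theta}G|\le CL^{-\gamma}$. Since $\gamma>5/q$, for large $L$ we get
$$[\theta^\sharp]\le CL^{1/q}\big(L^{2/q-\gamma}+L^{-4/q}\big)\le L^{-2/q}.$$
By dominated convergence, $W$ and each term of the Neumann series depend continuously on $\theta$ in $L^q$, and the series converges uniformly. So $\theta\mapsto\theta^\sharp$ is continuous, and the Schauder-Tychonoff theorem gives a fixed point. By (\ref{S}) and (\ref{gauge2}), it satisfies (\ref{ric}) in $D$.
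\end{proof}

\section{Approximate controllability}\label{sec3}

Let $P=\partial_t-\Delta$. The \emph{solution with source $g$} is the solution of $Pu+F(u)=g$ with the initial and boundary conditions of (\ref{state}). Theorem \ref{mt} will follow from the next result, which shrinks the support of a control.

\begin{theorem}\label{shrink}
Assume (\ref{F}) with $p<2$. Let $B_{r_0}\subset B_{r_1}$ be concentric balls with $\overline{B_{r_1}}\subset\Om$. Let $g_0\in L^2(Q)\cap L^\infty(Q)$, and let $g\in L^\infty(Q)$ have compact support in $B_{r_1}\times(0,T)$. Suppose that there is a bounded solution $\bar u$ with source $g_0+g$.

Then for every $\ve>0$ there is $f\in L^\infty(Q)$, compactly supported in $B_{r_0}\times(0,T)$, such that there is a bounded solution $u$ with source $g_0+f$ and
$$|u(T)-\bar u(T)|_{L^2(\Om)}+|u(T)-\bar u(T)|_{L^\infty(\Om)}\le\ve .$$
\end{theorem}

\begin{proof}
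We may suppose that $p\ge1$ and that the balls are centered at $0$. Write $r=|x|$. Fix $\beta\in(p/2,1)$ and radii $r_1<r_2<r_3$ with $\overline{B_{r_3}}\subset\Om$. Choose $\ell\in C_c^\infty(0,T)$ with $0\le\ell\le r_2$, equal to $r_2$ on the projection of $\supp g$ on the time axis. Put
$$d(x,t)=\ell(t)-r,\qquad A=\{(x,t):\ r>r_0/10,\ d>0\}.$$
Thus $d$ is the depth behind a spherical front which leaves the small ball and comes back. On $\supp g$ we have $d\ge r_2-r_1$.

The proof depends on a large parameter $s$, and constants $C$ do not depend on it. We set
$$M=400(N+2),\qquad\sigma=s/M,\qquad\Lambda=\log^2s .$$
A quantity is \emph{negligible} if it is $O(s^{-j})$ for every $j$, as is $e^{-c\Lambda}$ for $c>0$. Let $\eta:\re\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and put
$$\chi=\eta(8r/r_0)\,\eta(sd),\qquad\zeta=\eta(4r/r_0),\qquad A'=\{r\ge r_0/4,\ sd\ge2\}.$$
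The support of $\chi$ is compact in $A$, and $\chi=1$ on $A'$.

For $\lambda\in\{s,\sigma\}$ we use the variables $\xi=\lambda d$, $\tau=\lambda^2t$, in which
\begin{equation}\label{change}
P\big(e^{-\Lambda}z(\lambda d,\lambda^2t)\big)=\lambda^2e^{-\Lambda}\Big[z_\tau-z_{\xi\xi}+\frac1\lambda\Big(\ell'+\frac{N-1}{r}\Big)z_\xi\Big].
\end{equation}
We shall apply Proposition \ref{oned} with $L=s^3$, $\gamma=(1-\beta)/3$ and a small absolute constant $\delta\le1/100$. For large $s$ the image of $A$ lies in $D$, and we put $G=0$ outside this image. Coefficients of size $O(s^{2\beta-2})$ are then admissible in (\ref{G}). This includes the first order term in (\ref{change}).

\smallskip
$\mathbf{Step\;1.}$ \emph{The radial wave.} We claim that there is a radial solution of $PU+F(U)=0$ in $A$ such that
\begin{equation}\label{U1}
|U|+s^{-1}|U_r|\le Ce^{1.01sd-\Lambda}\ \mbox{ in }A,\qquad|U_{rr}|\le Cs^2e^{1.01sd}\ \mbox{ in }A',
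\end{equation}
and such that, for every $t$ and every integer $j\ge50\Lambda$,
\begin{equation}\label{U2}
\operatorname{meas}\big\{r\ge r_0/4:\ j\le sd\le j+1,\ |U_r|\le2e^{3sd/4}\big\}\le Ce^{-j/5}.
\end{equation}

Let $\widetilde F$ agree with $F$ on $[-e^{3sr_2},e^{3sr_2}]$ and be continued by constants. Its Lipschitz constant is at most $Cs^p$. Apply Proposition \ref{oned} with $\lambda=s$ and
$$G=-s^{-1}\Big(\ell'+\frac{N-1}r\Big)z_\xi-s^{-2}e^\Lambda\widetilde F(e^{-\Lambda}z),$$
and put $U=e^{-\Lambda}z(sd,s^2t)$. The first bound in (\ref{U1}) holds, and so $\widetilde F(U)=F(U)$.

Let $(\xi_*,\tau_*)$ be a point with $\xi_*\ge2$ and $r\ge r_0/5$. For large $s$, the square of side $2$ centered there lies in the image of $A$. Put
$$w_*=e^{\Theta(\xi_*,\tau_*)+\kappa(\xi-\xi_*)+\kappa^2(\tau-\tau_*)},\qquad a_*=|e^{\Theta(\xi_*,\tau_*)}|.$$
On this square $|G|\le Cs^{p-2}a_*$, and (\ref{theta}) gives $|z-\Re w_*|\le C\delta a_*$. On a slightly smaller square, interior $L^q$ estimates bound the H\"older norms of $z$ and $z_\xi$ by $Ca_*$, and hence that of $G$ by $Cs^{p-2}a_*$. Since $\Re w_*$ solves the heat equation, the interior Schauder estimates \cite{LSU} give
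\begin{equation}\label{C2}
|\partial_\xi^k(z-\Re w_*)|\le C(\delta+s^{p-2})a_*,\qquad k=1,2,
\end{equation}
on the square of side $1$. The constant multiplying $\delta$ is absolute. This proves the bound on $U_{rr}$.

Now $\partial_\xi\Re w_*(\xi,\tau_*)=\sqrt2\,a_*e^{\xi-\xi_*}\cos(\xi+c_*)$ for some real $c_*$. The part of $\{|\xi-\xi_*|\le1/2\}$ where $|\cos(\xi+c_*)|\le1/2$ is an interval. For small $\delta$ and large $s$, (\ref{C2}) gives $|z_{\xi\xi}|\ge ca_*$ on this interval and $|z_\xi|\ge ca_*$ on the remaining part. Hence, for all $b>0$,
$$\operatorname{meas}\{\xi:\ |\xi-\xi_*|\le1/2,\ |z_\xi(\xi,\tau_*)|\le b\}\le Cb/a_* .$$
For $\xi_*=j+1/2$ and $j\ge50\Lambda$ we have $e^{-\Lambda}a_*\ge ce^{0.97j}$, and (\ref{U2}) follows.

\smallskip
$\mathbf{Step\;2.}$ \emph{Around $U$ the equation is almost linear.} Let $\GG_0E$ be the solution in $\re^N\times(0,T)$ of $Pw=E$, $w(0)=0$. We measure errors by
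$$\|E\|_*=|\GG_0E|_{L^\infty(B_{r_3}\times(0,T))}.$$
The usual bounds on the heat kernel and its gradient give
\begin{equation}\label{star}
\|E\|_*\le C|E|_{L^{N+2}},\qquad\|\operatorname{div}V\|_*\le C|V|_{L^\infty}.
\end{equation}
Let $y$ be a function on $A$, not necessarily radial, with $y$ and $y_r$ continuous and
\begin{equation}\label{y}
|y|+|y_r|\le e^{2\sigma d-\Lambda/2}.
\end{equation}
Put $R=F(U+y)-F(U)-F'(U)y$. We claim that $\|\zeta\chi R\|_*$ is negligible, uniformly in $y$.

All arguments of $F$ here are of size $e^{O(s)}$, so $|R|\le Cs^p|y|$. Let
$$\psi=\eta(sd-50\Lambda)\,\eta\big(|U_r|e^{-3sd/4}\big).$$
Where $sd\le50\Lambda+2$, the function $R$ is negligible by (\ref{y}). Where $sd>50\Lambda+2$, (\ref{U2}) bounds the integral of $|\zeta(1-\psi)R|^{N+2}$ by
$$Cs^{p(N+2)}\sum_{j\ge50\Lambda}e^{2(N+2)j/M}e^{-j/5},$$
which is negligible. By (\ref{star}), so is $\|\zeta\chi(1-\psi)R\|_*$.

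On the support of $\zeta\psi$ we have $\chi=1$. Set $H=\int_0^y\big(F(U+a)-F(U)\big)\,da$. Then $H_r=U_rR+(F(U+y)-F(U))\,y_r$, and therefore
$$\zeta\psi R=\partial_r\Big(\frac{\zeta\psi H}{U_r}\Big)-H\,\partial_r\Big(\frac{\zeta\psi}{U_r}\Big)-\frac{\zeta\psi}{U_r}\big(F(U+y)-F(U)\big)y_r .$$
On this support $sd\ge50\Lambda$ and $|U_r|\ge e^{3sd/4}$. By (\ref{U1}) and (\ref{y}),
$$|H|+|F(U+y)-F(U)|\,|y_r|\le Cs^pe^{4sd/M},\qquad\Big|\frac{\zeta\psi}{U_r}\Big|+\Big|\partial_r\frac{\zeta\psi}{U_r}\Big|\le Cs^2e^{-0.49sd}.$$
So $\zeta\psi R=\partial_rE_1+E_2$, with $E_1$ and $E_2$ negligible in $L^\infty$. We have $\partial_rE_1=\operatorname{div}(E_1x/r)-(N-1)E_1/r$, and the claim follows from (\ref{star}).

\smallskip
$\mathbf{Step\;3.}$ \emph{High angular modes can be dropped.} For $N\ge2$, let $m$ be the integer part of $s^\beta$ and
$$\JJ h(r\omega,t)=\int_{\mathbb S^{N-1}}K(\omega\cdot\omega')\,h(r\omega',t)\,d\omega',\qquad K(\cos\vartheta)=c_m\Big(\frac{\sin(m\vartheta/2)}{\sin(\vartheta/2)}\Big)^{2N+2},$$
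where $c_m$ is such that $\JJ1=1$. This Jackson kernel is a nonnegative polynomial of degree at most $(N+1)m$, and $\int K(\omega\cdot\omega')|\omega-\omega'|^2d\omega'\le Cm^{-2}$. For $N=1$ let $\JJ$ be the identity. We claim that
\begin{equation}\label{jack}
\|h-\JJ h\|_*\to0\quad\mbox{as }s\to\infty,\quad\mbox{uniformly for }|h|\le Cs^p .
\end{equation}

The operator $\JJ$ is a scalar on the spherical harmonics of each degree, so it commutes with $\GG_0$. Fix $\alpha\in(0,1)$ with $\beta(1+\alpha)>p$. At each time, $w=\GG_0h$ has $C^{1,\alpha}$ norm at most $Cs^p$. By symmetry, $\int K(\omega\cdot\omega')(\omega'-\omega)\,d\omega'=O(m^{-2})$. Taylor's formula then gives $|w-\JJ w|\le Cs^pm^{-1-\alpha}$ in $B_{r_3}\times(0,T)$, which proves (\ref{jack}).

\smallskip
$\mathbf{Step\;4.}$ \emph{The linearized equation.} Let $|h|\le Cs^p$, with $h=0$ outside $\{r\ge r_0/4,\ \sigma d\ge2\Lambda\}$. We claim that for large $s$ there is $y$ satisfying (\ref{y}) and
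\begin{equation}\label{lin}
Py+F'(U)y=-\JJ h\quad\mbox{in }A.
\end{equation}

Write $\JJ h=\sum_jh_j(r,t)Y_j(\omega)$, with real orthonormal spherical harmonics $Y_j$. (For $N=1$ these are the even and the odd function on $\{\pm1\}$, with eigenvalue $0$.) Their eigenvalues satisfy $0\le\mu_j\le Cs^{2\beta}$. Their number and their supremum norms are at most $s^C$. Moreover $|h_j|\le Cs^p$, and $h_j=0$ where $\sigma d<2\Lambda$. Apply Proposition \ref{oned} with $\lambda=\sigma$ and
$$G=-\frac1\sigma\Big(\ell'+\frac{N-1}r\Big)z_\xi-\frac1{\sigma^2}\Big(\frac{\mu_j}{r^2}+F'(U)\Big)z-\frac{e^\Lambda}{\sigma^2}\,h_j .$$
This makes sense because $U$ is radial. Condition (\ref{G}) holds because $e^\Lambda\le e^{\xi/2}$ where $h_j\ne0$. Call the solution $z_j$. By (\ref{change}), the function
$$y=e^{-\Lambda}\sum_jz_j(\sigma d,\sigma^2t)\,Y_j(\omega)$$
solves (\ref{lin}). It satisfies $|y|+|y_r|\le s^Ce^{2\sigma d-\Lambda}$, which implies (\ref{y}).

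\smallskip
$\mathbf{Step\;5.}$ \emph{Construction of the exact solution.} We look for $u=v+\chi(U+y)$ with $v$ close to $\bar u$. Let $\mathcal K$ be the set of pairs $(y,v)$ of functions on $A$ such that $y$, $y_r$, $v$ are continuous, (\ref{y}) holds and $|v-\bar u|\le1$. It is closed and convex in the Fr\'echet space defined by locally uniform convergence of $y$, $y_r$ and $v$. For $(y,v)\in\mathcal K$ put
\begin{align*}
Y&=\chi(U+y),\\
I&=F(v+Y)-F(v)-\chi F(U+y),\\
B&=(P\chi)(U+y)-2\chi_r(U_r+y_r).
\end{align*}
These functions vanish outside $\supp\chi$, and we extend them by zero. Then define
\begin{align*}
h&=\zeta\big(g+\mathbf 1_{\{\sigma d\ge2\Lambda\}}I\big),\\
E&=\JJ h-h-\zeta\big(\mathbf 1_{\{\sigma d<2\Lambda\}}I+\chi R+B\big).
\end{align*}

We first estimate them. Where $r\ge r_0/4$ and $sd\le2$, both $I$ and $B$ are negligible, by (\ref{U1}) and (\ref{y}). On $A'$ we have $B=0$ and, by (\ref{F}),
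$$|I|=|F(v+Y)-F(Y)-F(v)|\le C(1+sd)^p .$$
So $h$ satisfies the hypotheses of Steps 3 and 4. The term $\zeta\mathbf 1_{\{\sigma d<2\Lambda\}}I$ is bounded by $C\Lambda^p$ and vanishes outside a set of measure $C\Lambda/s$. Hence it tends to $0$ in $L^{N+2}$. Together with Steps 2 and 3, this shows that
$$\sup_{\mathcal K}\|E\|_*\to0\quad\mbox{as }s\to\infty .$$
Also $E$ is bounded and vanishes for $r>r_2$. By Proposition \ref{stab}, we can fix $s$ so large that, for every $(y,v)\in\mathcal K$, there is a bounded solution $v^\sharp$ with source $g_0+g+E$, and
\begin{equation}\label{close}
\sup_t|v^\sharp(t)-\bar u(t)|_{L^2(\Om)}+|v^\sharp-\bar u|_{L^\infty(Q)}\le\min(1,\ve).
\end{equation}

To $(y,v)$ we associate the set of all pairs $(y^\sharp,v^\sharp|_A)\in\mathcal K$ such that $y^\sharp$ solves (\ref{lin}) with the function $h$ just defined. This set is convex, and it is nonempty by Step 4. With $s$ fixed, $h$ and $E$ are bounded continuous maps from $\mathcal K$ to $L^\infty$. So the correspondence has closed graph, by Proposition \ref{stab} again. The functions $y^\sharp$, $Py^\sharp$, $v^\sharp$, $Pv^\sharp$ are uniformly bounded in $A$, so by interior parabolic estimates its range is relatively compact. The fixed point theorem of Kakutani and Fan \cite{Fan}, applied on the closed convex hull of the range, gives a fixed point $(y,v)$.

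Extend $v$ to $Q$ by $v^\sharp$ and put $u=v+Y$. This function is bounded, and it equals $v$ outside a compact subset of $Q$. In $A$,
$$P(U+y)=-F(U)-F'(U)y-\JJ h=-F(U+y)+R-\JJ h,$$
and $\chi\JJ h=\JJ h$. Therefore
\begin{align*}
Pu+F(u)&=g_0+g+E+I+\chi R+B-\JJ h\\
&=g_0+(1-\zeta)(g+I+\chi R+B).
\end{align*}
The last term is bounded and has compact support in $B_{r_0}\times(0,T)$, and we take it as $f$. Since $u(T)=v(T)$, (\ref{close}) ends the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{mt}.} By density we may suppose that $u^T\in C_c^\infty(\Om)$.

$\bullet$ First step: a control with large compact support. The solution $u^1$ with source $0$ exists and is bounded on some interval $[0,t_0]$, $0<t_0<T$. Let $\varphi(t)$ be smooth, equal to $1$ near $0$ and to $0$ for $t\ge t_0$. Then $\widetilde u=\varphi u^1+(1-\varphi)u^T$ ends at $u^T$, and it is a bounded solution with source
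$$\widetilde g=\varphi'(u^1-u^T)-\varphi F(u^1)-(1-\varphi)\Delta u^T+F(\widetilde u)\in L^2(Q)\cap L^\infty(Q).$$
Let $g$ equal $\widetilde g$ on a large compact subset of $Q$ and vanish elsewhere. Then $g-\widetilde g$ is as small as we wish in $L^2\cap L^{N+2}$. By (\ref{GE}) and Proposition \ref{stab}, there is a bounded solution with source $g$ whose final value is within $\ve/2$ of $u^T$ in $L^2\cap L^\infty$.

$\bullet$ Second step: moving the control into $\OO$. Choose a compact connected set $\Gamma\subset\Om$ containing the spatial projection of $\supp g$ and a point $x_*\in\OO$. Choose $a>0$ such that $B(x_*,a)\subset\OO$ and $B(x,3a)\subset\Om$ for all $x\in\Gamma$. Split $g$ into finitely many bounded pieces, each compactly supported in some $B(x,a)\times(0,T)$ with $x\in\Gamma$. Each such $x$ is joined to $x_*$ by a finite sequence of points $x_j\in\Gamma$ with $|x_{j+1}-x_j|<a$.

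Since $B(x_j,a)\subset B(x_{j+1},2a)$, Theorem \ref{shrink} replaces a piece supported in $B(x_j,a)$ by one supported in $B(x_{j+1},a)$. The sum of the other pieces plays the role of $g_0$. After a number $k$ of such replacements, known in advance, all pieces are supported in $\OO$. We allow an error $\ve/(2k)$ in each replacement. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{null}.} The function $u^*(T/2)$ is continuous on $\overline\Om$ and vanishes on the boundary. By Theorem \ref{mt} on $(0,T/2)$, we can make $z_0=u(T/2)-u^*(T/2)$ arbitrarily small in $L^\infty(\Om)$.

The rest is the standard local argument. By \cite[Section 3]{FZ}, if $|a|_{L^\infty}\le C_0$, the Dirichlet problem $Pz+az=f\chi_{\OO}$, $z(T/2)=z_0$, has a control with $z(T)=0$ and $|f|_{L^\infty}\le C_1|z_0|_{L^2}$, where $C_1$ depends only on $C_0$, $\Om$, $\OO$, $T$. Given $\hat z$ in the unit ball of $L^\infty(\Om\times(T/2,T))$, take $a=\int_0^1F'(u^*+\lambda\hat z)\,d\lambda$, and associate with $\hat z$ all the states $z$ obtained with such controls. For small $z_0$ they lie in the same ball. In the $L^2$ topology this correspondence has nonempty convex values, closed graph and relatively compact range. If $z$ is a fixed point, $u^*+z$ is the required solution on $(T/2,T)$. \qed

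\begin{remark}\label{sharp}\rm
The obstruction of \cite{FZ} for $p>2$ is local, so it is present in any domain. We recall a barrier argument. Let $F(u)=u\log^p(e+u^2)$ with $p>2$, and let $B(x_0,a)\subset\Om\setminus\overline\OO$ with $a\le1$. Put
$$b=a^2-|x-x_0|^2,\qquad k=2/(p-2),\qquad W=\exp(Kb^{-k}).$$
For large $K$ we have $W\ge u_0$ and $\Delta W\le CK^2b^{-2k-2}W\le K^pb^{-kp}W\le F(W)$ in this ball. By comparison, every bounded solution with $\bw=0$ satisfies $u(T)\le W$ there, whatever $f$ is. So the final states are not dense in $L^2(\Om)$.
\end{remark}

\section{Existence and uniqueness of a Nash equilibrium}\label{sec4}

We now prove Theorem \ref{nash}. The leader will keep the state large on $\omega=\bigcup_i\OO_i$ most of the time. The absorption then damps whatever the followers do.

Let $\mathcal H=\prod_iL^2(\OO_i\times(0,T))$ and $\VV=C([0,T];L^2(\Om))\cap L^2(0,T;H_0^1(\Om))$. The space $\VV$ embeds in $L^{2+4/N}(Q)$ and, since $N\le4$, in $L^2(0,T;L^4(\Om))$. We have $F'\ge-c$ for some $c\ge0$. By monotonicity, for given $f$ the problem (\ref{state}) has a unique solution $u_\bw\in\VV$ for each $\bw\in\mathcal H$. Put $\Phi(\bw)=u_\bw(T)$.

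\begin{proposition}\label{quench}
Under the hypotheses of Theorem \ref{nash}, let $R_0>0$ and $0<\delta<1$. There is $f\in L^\infty(Q)$ such that
\begin{equation}\label{q1}
|\Phi(\bw)-u^T|_{L^2}\le\delta+\delta|\bw|\quad\mbox{for all }\bw\in\mathcal H,
\end{equation}
and such that, on the ball $|\bw|\le R_0$, the map $\Phi$ is differentiable and
\begin{equation}\label{q2}
\|\Phi'(\bw)\|\le\delta,\qquad\|\Phi'(\bw)-\Phi'(\bw')\|\le C\delta^2|\bw-\bw'|,
\end{equation}
with $C$ independent of $\delta$.
\end{proposition}

\begin{proof}
$\mathbf{Step\;1.}$ Let $z\in\VV$ solve $Pz+az=\sum_ih_i\chi_{\OO_i}$, $z(0)=0$. Suppose that $a\ge-c$ in $Q$, and that $a\ge K$ in $\omega\times(0,T)$ outside a set of measure $\mu$. Put $e^2=|z|_\VV^2+\iint(a+c)z^2$. The energy inequality and H\"older's inequality give
$$e^2\le C|\bh|\,|z|_{L^2(\omega\times(0,T))}\le C|\bh|\big(K^{-1/2}+\mu^{1/(N+2)}\big)e .$$
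Fix $K$ and $\mu$ such that this implies $|z|_\VV\le\delta|\bh|$.

Since $F'\ge-c$ and $F'\to+\infty$, for large $L$ the mean of $F'$ is at least $K$ on every interval having an endpoint of modulus at least $L$. Call $\bw$ \emph{damped} if $|u_\bw|\ge L$ in $\omega\times(0,T)$ outside a set of measure $\mu$. For such $\bw$ and all $\bh\in\mathcal H$ we obtain
\begin{equation}\label{damp}
|u_{\bw+\bh}-u_\bw|_\VV\le\delta|\bh|,\qquad|z_{\bw,\bh}|_\VV\le\delta|\bh|,
\end{equation}
where $z_{\bw,\bh}$ is the solution $z$ above with $a=F'(u_\bw)$.

\smallskip
$\mathbf{Step\;2.}$ We construct $f$, taking $\bw=\mathbf 0$. Choose $\varphi\in C_c^\infty(\Om)$ with $\varphi\ge3L$ in $\omega$ outside a set of measure $\mu/(8T)$. The uncontrolled solution starting at $\varphi$ stays within $L^2$ distance $1$ of $\varphi$ for some time $t_0>0$. As $F'\ge-c$, every uncontrolled solution starting within distance $1$ of $\varphi$ stays within distance $1+e^{cT}$ of $\varphi$ for that time.

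Choose finitely many disjoint intervals in $[0,T]$, of total length at most $\mu/(8|\omega|)$ and separated by gaps of length at most $t_0$. The first starts at $0$ and the last ends at $T$. In the gaps put $f=0$. On each interval but the last, use Theorem \ref{mt} to come within distance $1$ of $\varphi$. On the last, use it to come within distance $\delta$ of $u^T$.

By Chebyshev's inequality, $u_{\mathbf 0}\ge2L$ in $\omega\times(0,T)$ outside a set of measure $\mu/4+C/L^2$, with $C$ independent of $L$. So $\mathbf 0$ is damped if $L$ was chosen large, and (\ref{damp}) gives (\ref{q1}). If $|\bw|\le R_0$, the set where $|u_\bw-u_{\mathbf 0}|>L$ has measure at most $CR_0^2/L^2$. So for large $L$ all these $\bw$ are damped.

\smallskip
$\mathbf{Step\;3.}$ Let $|\bw|,|\bw'|\le R_0$. The functions $u_{\bw+\bh}-u_\bw-z_{\bw,\bh}$ and $z_{\bw',\bh}-z_{\bw,\bh}$ vanish at $t=0$. Since $F''$ is bounded, their images under $P+F'(u_\bw)$ are bounded pointwise by
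$$C|u_{\bw+\bh}-u_\bw|^2\qquad\mbox{and}\qquad C|u_{\bw'}-u_\bw|\,|z_{\bw',\bh}| .$$
By (\ref{damp}), these have norms in $L^1(0,T;L^2(\Om))$ at most $C\delta^2|\bh|^2$ and $C\delta^2|\bw'-\bw|\,|\bh|$. The energy inequality gives $\Phi'(\bw)\bh=z_{\bw,\bh}(T)$ and (\ref{q2}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{nash}.} Put
$$C_1=\max_i\sqrt{\alpha_i}\,|\rho_i|_{L^\infty},\qquad b=1+\max_i|u^T-u_i^T|_{L^2},\qquad R_0=2nC_1b+2 .$$
Take $f$ from Proposition \ref{quench}, with $\delta$ small. Let $\bw^{(i)}$ denote $\bw$ with $w_i$ replaced by $0$. By (\ref{q1}),
\begin{equation}\label{apriori}
J_i(f,\bw)\le J_i(f,\bw^{(i)})\quad\Longrightarrow\quad|w_i|\le C_1\big(b+\delta|\bw^{(i)}|\big).
\end{equation}
If $nC_1\delta\le1/2$, every Nash equilibrium therefore satisfies $|\bw|\le2nC_1b<R_0$.

On the ball of radius $R_0$, the gradient of $J_i$ with respect to $w_i$ is $w_i-\Psi_i(\bw)$, where
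$$\Psi_i(\bw)=-\alpha_i\big(\partial_{w_i}\Phi(\bw)\big)^*\rho_i^2\big(\Phi(\bw)-u_i^T\big).$$
By (\ref{q1}) and (\ref{q2}), both the size and the Lipschitz constant of $\Psi$ on this ball are at most $C\delta$. For small $\delta$, the map $\Psi$ has exactly one fixed point $\bw^*$ there, and $|\bw^*|\le1$. So there is at most one equilibrium.

It remains to see that $\bw^*$ is one. The map $w_i\mapsto w_i-\Psi_i(\bw)$ is monotone, so $J_i$ is convex in $w_i$ inside the ball. Hence no deviation of follower $i$ from $\bw^*$ that stays in the ball lowers $J_i$. In particular, $J_i(f,\bw^*)\le J_i(f,\bw^{*(i)})$. If some deviation $\bw$ did lower $J_i$, then (\ref{apriori}) would give $|\bw|\le2C_1b+1<R_0$, a contradiction.

Finally, $|\Phi(\bw^*)-u^T|_{L^2}\le2\delta$ by (\ref{q1}), and we take $\delta\le\ve/2$. \qed

\section{Appendix: Existence and stability of the state}\label{sec5}

Let $e^{t\Delta}$ be the Dirichlet heat semigroup of $\Om$. It is a contraction in $L^2$ and in $L^\infty$, and its kernel lies between $0$ and the heat kernel of $\re^N$. Put
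$$\GG E(t)=\int_0^te^{(t-t')\Delta}E(t')\,dt',\qquad\XX=C([0,T];L^2(\Om))\cap L^\infty(Q).$$
By H\"older's inequality,
\begin{equation}\label{GE}
|\GG E|_\XX\le C\big(|E|_{L^2(Q)}+|E|_{L^{N+2}(Q)}\big).
\end{equation}
A bounded solution with source $g\in L^2(Q)\cap L^\infty(Q)$ is a function $u\in\XX$ such that $u=e^{t\Delta}u_0+\GG(g-F(u))$. Since $F$ is locally Lipschitz and $F(0)=0$, it is unique, and it exists for short times.

\begin{proposition}\label{stab}
{\rm(i)} Let $\bar u$ be a bounded solution with source $g$. There are $\ve_0,C>0$ with the following property. If $E\in L^2(Q)\cap L^\infty(Q)$ and $|\GG E|_\XX\le\ve_0$, there is a bounded solution $v_E$ with source $g+E$. For two such functions, $|v_E-v_{E'}|_\XX\le C|\GG(E-E')|_\XX$.

{\rm(ii)} Let $r_2<r_3$ and $\overline{B_{r_3}}\subset\Om$. If $E$ is bounded and vanishes for $|x|>r_2$, then $|\GG E|_\XX\le C\|E\|_*$, where $\|\cdot\|_*$ is as in Section \ref{sec3} and $C$ does not depend on $E$.
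\end{proposition}

\begin{proof}
(i) Modify $F$ outside $\{|u|\le|\bar u|_{L^\infty}+1\}$ so that it becomes globally Lipschitz. The modified equation has a solution $v_E\in\XX$ for every $E$, and $v_0=\bar u$. Gronwall's lemma, in $L^2$ and in $L^\infty$, gives the stated estimate. If $C\ve_0\le1$, then $|v_E-\bar u|\le1$, and $v_E$ solves the original equation.

(ii) Let $w=\GG_0E$, and let $\varphi\in C_c^\infty(B_{r_3})$ equal $1$ near $\overline{B_{r_2}}$. Then
$$\GG E=\varphi w+\GG\big(2\nabla\varphi\cdot\nabla w+w\Delta\varphi\big).$$
Extended by zero to $t<0$, the function $w$ solves the heat equation for $|x|>r_2$. Interior estimates give $|\nabla w|\le C\|E\|_*$ on the support of $\nabla\varphi$, and (\ref{GE}) concludes the proof.
\end{proof}

\end{document}
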